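# Exponential error rates for DI-SIM below logarithmic degrees in unbalanced co-blockmodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** DI-SIM co-clusters a directed or bipartite graph with the singular vectors of a regularized Laplacian. Its original error bound is polynomial and needs superlogarithmic degrees on both sides. We prove an exponential bound that needs no logarithm. Let $d_r$ and $d_c$ be the scales of the row and column degrees, let $\lambda$ be the normalized smallest nonzero singular value of the mean matrix, and put $\mathcal I=\min(\lambda^2d_r,\lambda^4d_rd_c)$. Consider a degree-corrected Stochastic co-Blockmodel with $n$ rows, separated row blocks of comparable size, comparable row degrees, and polynomially many columns. If $\mathcal I$ and $\lambda^2n$ exceed a constant and the regularizer lies in an explicit range, then DI-SIM misclusters at most $ne^{-c\mathcal I}$ rows with probability at least $1-e^{-c\mathcal I}-1/n$. For models of full row-block rank with $\lambda$ bounded below, $d_c\to0$, and $d_rd_c\to\infty$, we make the exponent explicit. In a symmetric two-block model with heterogeneous degrees, lower bounds on the expected error of all estimators match the first exponent in order and the second in its leading constant.

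spectral clustering | Stochastic co-Blockmodel | regularization | error exponent

> **Significance.** In many two-way tables, most columns contain at most one edge. The columns cannot then be clustered, but the rows often can. Spectral methods designed for this setting delete a diagonal or use nonsymmetric operators. Under the assumptions above, the regularized Laplacian needs neither change, even when each row shares columns with only a bounded number of other rows on average.

Co-clustering gives a directed graph one partition for sending patterns and another for receiving patterns. Rohe, Qin, and Yu (1) proposed DI-SIM for this task and proved its weak consistency under a degree-corrected Stochastic co-Blockmodel with $n$ rows and $m$ columns. Their proof compares the Laplacian with its population version in spectral norm. This gives a polynomial error rate and requires large degrees on both sides.

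For undirected graphs, much more is now known. Regularization restores concentration at bounded degree (2), and eigenvectors achieve exact recovery at logarithmic degree (3). Zhang (4) found the error exponent of trimmed adjacency spectral clustering below logarithmic degree, without degree correction. Two-stage procedures attain optimal exponents in degree-corrected (5) and bipartite (6) models.

Wide matrices, with $m\gg n$ and edge probabilities of order $p$, behave differently. For two symmetric blocks, Florescu and Perkins (7) located the detection threshold at $nmp^2\asymp1$. They also showed that the plain singular vectors need a much higher density. Methods that delete the diagonal of $AA^T$ give exact recovery (8, 10) and exponential rates (9) when $nmp^2\gtrsim\log n$, without degree correction. Remark 8 of ref. 9 leaves slower growth open. Qing (11) allows degree correction when $nmp^2\gg\log^2(n+m)$. A nonbacktracking operator gives weak recovery for long matrices at constant density (12).

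This paper proves an exponential rate for DI-SIM itself, with no trimming, diagonal deletion, or refinement. Theorem 1 covers square and wide graphs, weak signals, and degree correction, down to constant signal strength. It assumes separated row blocks of comparable size, comparable row degrees, polynomially many columns, and a suitable regularizer. Theorem 2 gives an explicit exponent for well-conditioned models with vanishing column degrees. Theorem 3 gives matching lower bounds in a two-block model.

The proofs use several earlier ideas. The link between regularized Laplacians and the Bethe Hessian (13) is from ref. 14. Our nonbacktracking estimate follows the method of refs. 15 and 16. Combining a leave-one-out argument (3) with truncation is due to Zhang (4). The added difficulty here is that the relative gap between signal and noise singular values can tend to zero, so a noise bound that loses any constant factor is of no use.

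## Method: DI-SIM and Its Diagonal

Let $A\in\{0,1\}^{n\times m}$ have row sums $O_i$ and column sums $P_j$. Put $O_i^\tau=O_i+\tau$, $O^\tau=\mathrm{diag}(O_i^\tau)$, and $P^\tau=\mathrm{diag}(P_j+\tau)$. We discuss the rows; statements for the columns follow by transposing $A$ and the assumptions.

**DI-SIM (1), row partition.** Input: $A$, $\tau>0$, and the numbers $k_y,k_z$ of row and column blocks.

1. Form $L=(O^\tau)^{-1/2}A(P^\tau)^{-1/2}$.
2. Put its $K=\min(k_y,k_z)$ leading left singular vectors in an $n\times K$ matrix.
3. Scale every nonzero row of this matrix to unit length.
4. Find $k_y$ centers by approximate $k$ means, and assign each row to its nearest center.

One identity explains why this works for wide matrices. Define
$$\Omega=\mathrm{diag}(\omega_j),\qquad \omega_j=\frac{1+\tau}{\max(P_j,1)+\tau},$$
and let $W$ be the off-diagonal part of $A\Omega A^T$. Suppose $(O^\tau)^{1/2}x$ is a left singular vector of $L$ with singular value $\sigma$, and write $1+\mu=(1+\tau)\sigma^2$. Then $A\Omega A^Tx=(1+\mu)O^\tau x$. For a nonempty column, $1-\omega_j=(P_j-1)\omega_j/(1+\tau)$. Hence
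$$(Wx)_i=\Big(\mu O_i^\tau+\tau+\frac{(W\mathbf 1)_i}{1+\tau}\Big)x_i. \tag{1}$$
The large diagonal of $AA^T$ has cancelled. Of the two extra diagonal terms, one is negligible when $\tau$ is not too large and the other when $\tau$ is not too small.

## Results

**The Model.** The entries of $A$ are independent Bernoulli variables with means $p_{ij}=\theta_i\phi_jB_{y_iz_j}$, where $y_i$ and $z_j$ are block labels. The matrix $\mathcal A=(p_{ij})$ has rank $K$ and row sums $o_i$. With $p=\max p_{ij}$, define
$$d_r=mp,\quad d_c=np,\quad \Delta=\sqrt{d_rd_c},\quad \lambda=\frac{\sigma_K(\mathcal A)}{\Delta}\le1,\quad \mathcal I=\min(\lambda^2d_r,\ \lambda^4d_rd_c).$$
Let $\mathscr X$ be the output of step 2 when $\mathcal A$ replaces $A$. Let $\mathrm{err}$ be the number of misclustered rows, minimized over relabelings.

**Definition 1.** For $\kappa\ge3$, the problem is *$\kappa$-regular* if:

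- every row block has at least $n/\kappa$ members, every $o_i\ge d_r/\kappa$, and $m\le n^{\log\kappa}$;
- normalized rows of $\mathscr X$ from different blocks are at least $1/\kappa$ apart;
- step 4 minimizes the $k$-means cost within a factor $\kappa$.

The second condition is automatic if $k_y\le k_z$, because those rows are then orthonormal. Individual column parameters $\phi_j$ need no lower bound.

**An Exponential Rate at Constant Signal Strength.**

**Theorem 1.** *There is an absolute constant $a$ such that the following holds with $C_*=\kappa^a$. Suppose the problem is $\kappa$-regular and $\min(\mathcal I,\lambda^2n)\ge C_*$. Let $\tau$ be deterministic, with*
$$\max\Big(\frac{C_*}{\lambda^2},\frac{d_c}{\kappa}\Big)\le\tau\le\frac{\lambda^2d_rd_c}{C_*}, \tag{2}$$
*and suppose that*
$$\tau(1+\lambda^2d_c)\ge C_*\Delta\quad\text{or}\quad d_r\ge C_*\log n. \tag{3}$$
*Then, with probability at least $1-e^{-\mathcal I/C_*}-1/n$,*
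$$\mathrm{err}\le n\,e^{-\mathcal I/C_*}.$$

The choice $\tau=C_*\max(\Delta,d_c)$ satisfies Eqs. 2 and 3 whenever $\mathcal I\ge C_*^4$. When $m=n$, the expected average degree satisfies them whenever $\lambda^2d_r\ge\kappa C_*$. The number of blocks and the degree heterogeneity may grow as a small power of $\min(\mathcal I,\lambda^2n)$.

For comparison, ref. 1 bounds the misclustered fraction by a multiple of
$$\frac{K\log(n+m)}{n\,m_y^2\,\lambda_K^2\,(\delta+\tau)}.$$
Here $m_y$ is the smallest row norm of $\mathscr X$, $\lambda_K$ is the $K$th singular value of the population Laplacian, and $\delta$ is the smallest expected degree on either side. Under $\kappa$-regularity, $nm_y^2\le K$ and $\lambda_K^2(\delta+\tau)\le\kappa\lambda^2d_c$. So for fixed $\kappa$ and $\lambda$ and $m\ge n$, that bound vanishes only if $p\gg\log(m)/n$. Theorem 1 needs only $p\gg1/\sqrt{nm}$, and its rate is exponential.

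**The Exponent When Column Degrees Vanish.** For any row $i$ in block $u$, define
$$T_{uv}=\frac1{o_id_c}\sum_{l:\,y_l=v}(\mathcal A\mathcal A^T)_{il},\qquad \pi_v=\frac1{nd_r}\sum_{l:\,y_l=v}o_l .$$

**Theorem 2.** *Consider $\kappa$-regular problems with $\kappa$ and $2\le k_y\le k_z$ fixed and $\lambda\ge1/\kappa$. Suppose $d_c\to0$, $\Delta\to\infty$, and $\Delta\ll\tau\ll\Delta^2$. Suppose $T$ and $\pi$ converge, $T$ to an invertible matrix, and use the same letters for the limits. Put*
$$\gamma_w^{uv}=\frac{(T^{-1})_{wu}}{\sqrt{\pi_u}}-\frac{(T^{-1})_{wv}}{\sqrt{\pi_v}},\qquad J_u=\min_{v\ne u}\ \sup_{s\ge0}\ \sum_wT_{uw}\big(1-e^{-s\gamma_w^{uv}}\big)>0 .$$
*For every $\delta\in(0,1)$, with probability tending to one,*
$$\mathrm{err}\le\sum_i\exp\{-(1-\delta)\,o_id_cJ_{y_i}\}.$$

The divergence of $\Delta$ can be arbitrarily slow.

**Lower Bounds.** Consider the symmetric model
$$p_{ij}=\rho\,\theta_i\phi_j(1+\alpha y_iz_j), \tag{4}$$
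where the labels are independent uniform signs, $\rho\le1/4$, $\theta_i,\phi_j\in[1/\kappa_0,1]$, and $0<\alpha\le1-1/\kappa_0$ for a fixed $\kappa_0$. Put
$$E_i=\rho^2\theta_i\|\theta\|_1\|\phi\|_2^2\,\big(1-\sqrt{1-\alpha^4}\big).$$

**Theorem 3.** *Under Eq. 4 with $n\ge2$, every estimator satisfies the following, even if it knows $\rho,\theta,\phi,\alpha$.*

*(i) $\mathbb E\,\mathrm{err}\ge\frac n{16}\exp\{-C\min(\alpha^2m\rho,\ \alpha^4nm\rho^2)\}$, where $C$ depends only on $\kappa_0$.*

*(ii) If $\alpha$ is fixed, $n\to\infty$, $n\rho\to0$, and $nm\rho^2\to\infty$, then $\mathbb E\,\mathrm{err}\ge\sum_ie^{-(1+o(1))E_i}$.*

Let $n,m\to\infty$ with $m$ at most polynomial in $n$. With probability tending to one, the labels in Eq. 4 give a regular problem with $\lambda\asymp\alpha$. Part (i) therefore matches the order of the exponent in Theorem 1.

In the setting of part (ii), apply Theorem 2 along subsequences. There $\pi_1=\pi_2$ and $o_id_cT_{uv}\sim\frac12\rho^2\theta_i\|\theta\|_1\|\phi\|_2^2(1\pm\alpha^2)$, with the plus sign when $u=v$. Thus $J_u=(\sqrt{T_{11}}-\sqrt{T_{12}})^2$ and $o_id_cJ_u\sim E_i$. So DI-SIM attains the optimal leading constant without knowing the degree parameters. As in ref. 5, the upper bound holds in probability and the lower bound in expectation.

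## Discussion

For regular problems, the regularized Laplacian removes the diagonal bias and controls unusually large degrees at the same time. This is enough for an exponential rate, even when the columns carry too few edges to be clustered.

Theorem 1 does not contain every case of ref. 1, whose bound also applies to very unequal row degrees. We have not optimized the power of $\kappa$, and we do not know whether Eq. 3 is necessary. Optimality of the exponent in Theorem 2 is proved only for the symmetric model.

# SI Appendix

Put $\eta=1/C_*$, $S=\lambda^2\Delta^2$, $h=d_r+\tau$, and $X=A-\mathcal A$. Write $\|v\|_D^2=v^TDv$.

In sections A–D, the constants $C$ and $1/c$ are bounded by absolute powers of $\kappa$ and never depend on $\eta$. Two small constants $c_0$ and $\epsilon$ of this kind are fixed in section D, and $\eta$ is chosen last. The hypotheses give $n,\tau,\mathcal I\ge1/\eta$, $\mathcal I\le\min(d_r,S)$, and
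$$d_c\le S/\mathcal I,\qquad \Delta^2\le d_ch\le2S^2/\mathcal I,\qquad \tau+mp^2+d_ch/\tau\le4\eta S. \tag{S1}$$
Set $\mu_0=c_0S/h$, so that $1/\mu_0\le Cd_r$.

Call row $i$ *low* if $O_i<o_i/2$. This has probability at most $e^{-d_r/(8\kappa)}$. Define diagonal matrices by
$$\bar D_i=o_i+\tau,\qquad D_i=\max(O_i,o_i/2)+\tau\ \ge\ h/(2\kappa).$$

## A. The Upper Edge of the Noise

Extend $X$ to a symmetric matrix on the $n+m$ nodes that vanishes within each side. Its nonbacktracking matrix is $\mathcal B_{(u,v),(v',w)}=\mathbf 1\{v=v',\,w\ne u\}X_{vw}$. Write $\mathrm{spr}$ for spectral radius.

**Lemma A.1.** *For some $\tau_0=C\max(\Delta,d_c)$, we have $\mathrm{spr}(\mathcal B)^2\le\tau_0$ with probability at least $1-n^{-8}/m$. The same holds after deleting a given row.*

*Proof.* Put $m'=\max(m,n)$, $\Delta'=p\sqrt{nm'}=\max(\Delta,d_c)\ge1$, and $\ell=\lceil\log n\rceil$. Then $\mathbb E\|\mathcal B^\ell\|_F^2$ is at most $2m'$ times a sum over pairs of nonbacktracking walks of length $\ell$ with the same endpoints. A pair contributes only if it uses each of its $e$ distinct edges at least twice. In that case $e\le\ell$, and it contributes at most $p^e$.

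Suppose the union of the two walks has $v$ vertices, of which $v_c$ are columns, and put $g=e-v+1\ge0$. All vertices but at most two have degree at least 2. Hence $v_c\le e/2+1$. Since $\sum(\deg-2)=2g-2$, all degrees are at most $2g+2$.

Traverse the pair as one closed walk. Each step reaches a new vertex, follows an old edge, or takes a new edge to an old vertex. The last case occurs $g$ times. So there are at most $2(6g+6)^{2\ell}(2\ell)^g$ shapes with a given $g$. The labelings of one shape contribute at most
$$n^v(m'/n)^{v_c}p^e\le m'n^{-g}\Delta'^{\,\ell}.$$
Now $(g+1)^{2\ell}\le8^{2\ell}e^{\ell(g+1)/4}\le8^{2\ell}n^{(g+1)/2}$, and $2\ell\le\sqrt n/2$. Summing over $g$ gives
$$\mathbb E\,\mathrm{spr}(\mathcal B)^{2\ell}\le8m'^2\sqrt n\,(48^2\Delta')^\ell .$$
Since $n\le e^\ell$ and $m'\le\kappa^\ell$, Markov's inequality finishes the proof. ∎

Let $\mathcal E_0$ be the event that:

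- $\mathrm{spr}(\mathcal B)^2\le\tau_0$ and $\sum_iO_i\le2nd_r$;
- at most $n/d_r$ rows are low;
- no row is low if $d_r\ge16\kappa\log n$.

Let $\mathcal E_i$ be the same event for the graph without row $i$. It is independent of row $i$. For $\mathcal E=\bigcap_{i=0}^n\mathcal E_i$, Lemma A.1 and the Chernoff and Markov inequalities give
$$d_r\,\mathbb P(\mathcal E^c)\le Ce^{-cd_r}+2n^{-7}. \tag{S2}$$

**Lemma A.2.** *On $\mathcal E_0$,*
$$\sum_i1/O_i^\tau\le Cn/h,\qquad X\Omega X^T\preceq CD,\qquad X\Omega X^T\preceq(1+\mu_0/2)\,O^\tau .$$
*On $\mathcal E_i$, the same holds for the graph without row $i$.*

*Proof.* For the first bound, rows that are not low have $O_i^\tau\ge h/(2\kappa)$, and low rows contribute at most $n/(d_r\tau)\le n/h$.

We use the weighted Ihara–Bass formula (ref. 15, Lemma 4.1). It says that $r>1$ is an eigenvalue of $\mathcal B$ exactly when the matrix with entries
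$$H_{uu}=1+\sum_v\frac{X_{uv}^2}{r^2-X_{uv}^2},\qquad H_{uv}=-\frac{rX_{uv}}{r^2-X_{uv}^2}\quad(u\ne v)$$
is singular. This matrix tends to the identity as $r\to\infty$. It is therefore positive definite at $r^2=1+t$, where $t=\max(\tau,\tau_0)$. Evaluating its quadratic form at $(rx,v)\in\mathbb R^n\times\mathbb R^m$ gives
$$0\le(1+t)\|x\|^2+\|v\|^2+\sum_{ij}\Big[X_{ij}^2x_i^2-2X_{ij}x_iv_j+\frac{X_{ij}^2(X_{ij}x_i-v_j)^2}{1+t-X_{ij}^2}\Big].$$
Replace the denominator by $t$, expand, and multiply by $t/(1+t)$. Since $X_{ij}^4\le X_{ij}^2\le A_{ij}+p^2$ and $|X_{ij}-X_{ij}^3|\le2p$,
$$2x^TXv\le\sum_i(O_i+t+mp^2)x_i^2+\sum_j\frac{P_j+t+np^2}{1+t}v_j^2+\frac{4p}t\|x\|_1\|v\|_1 .$$
Because $t\ge\tau$, the coefficient of $v_j^2$ is at most $(1+d_c/\tau)/\omega_j$. Choose $v=\Omega X^Tx/(1+d_c/\tau)$. By Cauchy–Schwarz and the first bound,
$$\|x\|_1\le C\sqrt{n/h}\,\|x\|_{O^\tau},\qquad \|v\|_1\le\sum_i(O_i+d_r)|x_i|\le C\sqrt{nh}\,\|x\|_{O^\tau}.$$
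Therefore
$$X\Omega X^T\preceq(1+d_c/\tau)\big[(1+Cd_c/\tau)O^\tau+(t-\tau+mp^2)\,\mathrm{Id}\big].$$
Here $d_c/\tau\le\min(\kappa,4\eta S/h)$ and $\tau_0+mp^2\le Ch$. This proves the second bound.

For the third, it suffices to show $t-\tau+mp^2\le C\sqrt\eta\,(S/h)O_i^\tau$ for each $i$. If row $i$ is not low, or if $\tau\ge d_r$, this follows from Eq. S1.

Otherwise $d_r<16\kappa\log n$, so the first alternative in Eq. 3 holds. Also $d_c\le\kappa\tau\le\kappa d_r$. Thus $\tau_0\le C\Delta\le\tau+C\eta\lambda^2d_c\tau$, and $mp^2=d_rd_c/n\le Cd_c\le C\eta\lambda^2d_c\tau$. Finally, $(S/h)O_i^\tau\ge\lambda^2d_c\tau/2$. ∎

## B. A Linear System with Fixed Inputs

Fix $\mu\ge\mu_0$, and put $\Sigma=\mu h$ and $\nu=\mu/\mu_0$. Let $\mathcal K_\mu$ be the set of pairs $(g,b)$ such that $\bar Dg$ lies in the range of $\mathcal A$, $b$ lies in the range of $\mathcal A^T$, and
$$\|g\|_\infty\le1,\qquad\|b\|_\infty\le d_c,\qquad\|b\|^2\le n\Sigma .$$
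On $\mathcal E$, Lemma A.2 gives $M_\mu:=(1+\mu)O^\tau-X\Omega X^T\succeq\mu O^\tau/2$. Define
$$x(\mu,g,b)=M_\mu^{-1}(\mu\bar Dg+X\Omega b).$$
We measure errors by
$$\psi_\epsilon(v)^2=\frac1n\sum_i\Big(\sqrt{O_i^\tau/h}\,|v_i|-\epsilon\Big)_+^2,\qquad\|v\|_*=\psi_0(v).$$
These satisfy $\psi_{\epsilon+\epsilon'}(v+v')\le\psi_\epsilon(v)+\psi_{\epsilon'}(v')$ and $\|v\|_*\le\epsilon+\psi_\epsilon(v)$.

**Lemma B.1.** *For $(g,b)\in\mathcal K_\mu$, $x=x(\mu,g,b)$, and $0<\epsilon\le1$,*
$$\mathbb E[\psi_\epsilon(x-g)^2;\mathcal E]\le C\big(e^{-c\nu\mathcal I}+e^{-cd_r}+n^{-7}\big).$$
*The constants, and the required size of $1/\eta$, are polynomial in $\kappa/\epsilon$.*

*Proof.* Steps 1 and 2 hold for every $\epsilon>0$, with constants free of $\epsilon$.

*Step 1: Leaving out a row.* Let $\tilde x$ solve the same system with $M_\mu$ replaced by
$$\tilde M=O^\tau+\mu D-X\Omega X^T\succeq\mu D/2 .$$
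On $\mathcal E_i$, let $\tilde x^{(i)}$ be the corresponding solution for the graph without row $i$. Primes denote quantities for that graph, and $\mathbb E_i$ is expectation over row $i$. By Lemma A.2,
$$\|\tilde x^{(i)}\|_D\le C\sqrt{nh}+C\|b\|/\mu\le C\sqrt{nhd_r}. \tag{S3}$$

Let $\hat x$ extend $\tilde x^{(i)}$ by $\hat x_i=g_i$. Put $r=\tilde M(\tilde x-\hat x)$ and $\|r\|_{(i)}^2=r_i^2+\sum_{l\ne i}hr_l^2/D_l$. This norm does not depend on row $i$. On $\mathcal E$,
$$R_i:=\|\tilde x-\hat x\|_D/\sqrt h\le C\|r\|_{(i)}/\Sigma .$$

Let $w=b+X'^T\tilde x^{(i)}$, and let $X_j'$ be column $j$ of $X'$, with a zero in position $i$. Subtracting the two systems gives
$$r=\big(\mu(\bar D_i-D_i)-\tau\big)g_ie_i+\sum_jF_j,$$
$$F_j=\big[\omega_jX_{ij}w_j+(\omega_jX_{ij}^2-A_{ij})g_i\big]e_i+\big[(\omega_j-\omega_j')w_j+\omega_jX_{ij}g_i\big]X_j'. \tag{S4}$$
Here $\omega_j=\omega_j'(1-\beta_jA_{ij})$, with $\beta_j=\mathbf 1\{P_j'\ge1\}/(P_j'+1+\tau)$.

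Given the other rows, $F_j$ depends only on $A_{ij}$. Hence $\sum_jF_j=\bar F+\sum_jX_{ij}v_j$, where $\bar F=\mathbb E_i\sum_jF_j$ and $v_j$ is the difference between the two values of $F_j$. Put $Q_j=P_j'+d_c$. We claim that on $\mathcal E_i$,
$$\|v_j\|_{(i)}\le C\big(\omega_j'|w_j|+|g_i|\sqrt{Q_j}\big),\qquad \|\bar F\|_{(i)}\le\frac{Cp}\tau\big(\|w\|_1+\sqrt h\,\|w\|_{\Omega'}\big)+C|g_i|\eta S. \tag{S5}$$

The first bound follows from $\|X_j'\|^2\le Q_j$, $\beta_jQ_j\le\kappa$, and $1-\omega_j\le\min(1,P_j'/\tau)$. For the second, coordinate $i$ of $\mathbb E_iF_j$ is at most $p|w_j|/\tau+p|g_i|(P_j'/\tau+3p)$ in absolute value. The other coordinates of $\bar F$ form $X'\xi$, where
$$\xi_j=-p_{ij}\beta_j\omega_j'\big(w_j+(1-p_{ij})g_i\big).$$
Lemma A.2 gives $\|X'\xi\|_{(i)}\le C\sqrt h\,\|\Omega'^{-1/2}\xi\|$. At most $2nd_r$ of the $\beta_j$ are nonzero, so Eq. S1 proves the claim.

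*Step 2: The large entries contract.* Write $\tilde x^{(i)}=x^\flat+x^\sharp$, where $x^\flat$ is obtained by clipping each entry to $[-t,t]$, with $t=1+3\sqrt\kappa\,\epsilon$. Put
$$\delta_i=\|x^\sharp\|_D/\sqrt{nh},\qquad Z=\frac1n\sum_l(R_l-\epsilon)_+^2 .$$
On $\mathcal E$, for $l\ne i$, we have $\sqrt{D_l/h}\,|\tilde x_l^{(i)}-g_l|\le R_l+f_l$ for some $f\ge0$ with $\|f\|\le R_i$. Thus
$$\sqrt{D_l/h}\,|x_l^\sharp|\le(R_l-\epsilon)_++(f_l-\epsilon)_+ .$$
Since $\|(f-\epsilon)_+\|\le(\|f\|-\epsilon)_+$, it follows that $\delta_i^2\le4Z$ on $\mathcal E$. With Eq. S3,
$$\mathbb E[\delta_i^2;\mathcal E_i]\le4\,\mathbb E[Z;\mathcal E]+Cd_r\mathbb P(\mathcal E^c). \tag{S6}$$

The residual is linear in $(w,g_i)$. Split it as $r^\flat+r^\sharp$, using the inputs $(w^\flat,g_i)$ and $(w^\sharp,0)$, where $w^\flat=b+X'^Tx^\flat$ and $w^\sharp=X'^Tx^\sharp$. On $\mathcal E_i$, we have $\|w^\sharp\|_{\Omega'}\le C\sqrt{nh}\,\delta_i$ and $\|w^\sharp\|_1\le C\sum_lD_l|x_l^\sharp|\le Cnh\delta_i$. Eqs. S5 and S1 give
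$$\mathbb E_i\|r^\sharp\|_{(i)}^2\le C(\eta^2S^2+d_ch)\delta_i^2\le C\eta\Sigma^2\delta_i^2 .$$
Put $U_i=C\|r^\flat\|_{(i)}/\Sigma$, so that $R_i\le U_i+C\|r^\sharp\|_{(i)}/\Sigma$. Average over $i$, use Eqs. S6 and S2, and move the term $C\eta\,\mathbb E[Z;\mathcal E]$ to the left. This yields
$$\mathbb E[Z;\mathcal E]\le4\max_i\mathbb E[(U_i-\epsilon)_+^2;\mathcal E_i]+Ce^{-cd_r}+Cn^{-7}. \tag{S7}$$

*Step 3: The clipped entries concentrate.* Now let $\epsilon\le1$. On $\mathcal E_i$, we have $|w_j^\flat|\le CQ_j$, $\sum_jQ_j\le3nd_r$, and $\|w^\flat\|_{\Omega'}^2\le Cn(\Sigma+h)$. For $r^\flat$, Eqs. S5 and S1 therefore give
$$\|\bar F\|_{(i)}\le C\sqrt\eta\,\Sigma,\qquad p\sum_j\|v_j\|_{(i)}^2\le Cd_c(\Sigma+h)\le\frac{C\Sigma^2}{\nu\mathcal I},\qquad\|v_j\|_{(i)}\le C(1+Q_j).$$

Call column $j$ heavy if $P_j'>Q_*$, where $Q_*=C_1S/\mathcal I=C_1\max(d_c,\lambda^{-2})$ and $C_1\ge18$. We use Bernstein's inequality in Hilbert space (17): a sum of independent centered vectors, of norm at most $b_0$ and total variance at most $v_0$, has norm above $s$ with probability at most $2\exp\{-s^2/(2v_0+2b_0s/3)\}$. So the sum of $X_{ij}v_j$ over the columns that are not heavy has norm above $s\Sigma$ with conditional probability at most
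$$2\exp\{-c\nu\mathcal I\min(s^2,s/C_1)\}.$$

The heavy columns contribute at most $CV$, where $V=\sum_j|X_{ij}|P_j'\mathbf 1\{P_j'>Q_*\}$. We have
$$\mathbb E[e^{P_j'};P_j'>Q_*]\le e^{-Q_*}\,\mathbb E[P_j'e^{2P_j'}]\le d_ce^{2+7d_c-Q_*}\le d_ce^{-Q_*/2}\le2\lambda^2d_c/C_1 .$$
By convexity and independence, $\mathbb Ee^V\le e^{4S/C_1}$. Hence $\mathbb P(V>4S/C_1+s\Sigma)\le e^{-cs\nu\mathcal I}$.

Finally, $|\bar D_i-D_i|\le|O_i-o_i|$, which exceeds $sh$ with probability at most $2e^{-cd_r\min(s^2,s)}$. Take $C_1$ to be a large multiple of $1/\epsilon$, and then take $\eta$ small. The deterministic contributions to $U_i$ are then below $\epsilon/2$. Integrating the three tails gives
$$\mathbb E[(U_i-\epsilon)_+^2;\mathcal E_i]\le C(e^{-c\nu\mathcal I}+e^{-cd_r}).$$
Since $\psi_\epsilon(\tilde x-g)^2\le Z$, Eq. S7 proves the lemma with $\tilde x$ in place of $x$.

*Step 4: Low rows.* For the full residual, Steps 2 and 3 and Eq. S3 give $\|\bar F\|_{(i)}^2+p\sum_j\|v_j\|_{(i)}^2\le Cd_r\Sigma^2$. If row $i$ is low, then $\sum_j|X_{ij}|\le2d_r$. By Cauchy–Schwarz,
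$$\tilde x_i^2\le C(1+R_i^2)\le Cd_r+Cd_r\Sigma^{-2}\sum_j(A_{ij}+p)\|v_j\|_{(i)}^2 .$$
Being low is a decreasing event, so $\mathbb P(A_{ij}=1,\,i\text{ low})\le p\,\mathbb P(i\text{ low})$. Hence $\mathbb E[\tilde x_i^2;\,i\text{ low},\,\mathcal E]\le Cd_r^2e^{-cd_r}$.

Now $M_\mu(x-\tilde x)=\mu(D-O^\tau)\tilde x$. The matrix $D-O^\tau$ is supported on the low rows and has entries at most $d_r$. Therefore
$$\mathbb E[\|x-\tilde x\|_*^2;\mathcal E]\le Ce^{-cd_r}, \tag{S8}$$
which completes the proof. ∎

## C. Uniformity in the Inputs

On $\mathcal E$, we have $\|(O^\tau)^{-1/2}\mathcal A\|_F^2\le C\Delta^2/h$. By Lemma A.2, the value $\mu$ attached to any singular value of $L$ thus satisfies $1+\mu\le2+\mu_0+C\Delta^2/h$. Since $\Delta^2\le d_rS$, it follows that $\mu\le\mu_+:=Cd_r\mu_0$.

**Lemma C.1.** *Fix $0<\epsilon\le1$. For a small $c$, put $\zeta=(e^{-c\mathcal I}+n^{-6})^{1/3}$. With probability at least $1-C\zeta$, the event $\mathcal E$ holds and:*

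*(a) $\psi_\epsilon(x(\mu,g,b)-g)^2\le\zeta$ for all $\mu\in[\mu_0,\mu_+]$ and $(g,b)\in\mathcal K_\mu$;*

*(b) at most $n\zeta$ rows are low;*

*(c) $b^T\Omega b\ge\|b\|^2/(10\kappa^2)$ for all $b$ in the range of $\mathcal A^T$.*

*Proof.* (a) The set $\mathcal K_\mu$ is the unit ball of a $2K$-dimensional normed space. By Auerbach's lemma, it contains $2K$ pairs whose combinations with coefficients in $[-1,1]$ cover it. The vector $x-g$ is linear in $(g,b)$. So Lemma B.1, applied at level $\epsilon/(2K)$, also bounds the supremum over $\mathcal K_\mu$.

Use the grid $\mu_0(1+\zeta)^k$. If $\mu\le\mu'\le(1+\zeta)\mu$, then $\mathcal K_\mu\subset\mathcal K_{\mu'}$. The two solutions satisfy $M_\mu(x-x')=(\mu'-\mu)(O^\tau x'-\bar Dg)$, so
$$\|x-x'\|_*\le C\zeta(1+\|x'\|_*). \tag{S9}$$
The grid has at most $C\zeta^{-1}\log d_r$ points, and $\sum_ke^{-c(1+\zeta)^k\mathcal I}\le Ce^{-c\mathcal I}/\zeta$. The supremum in (a) therefore has expectation on $\mathcal E$ at most
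$$C\zeta^2+C\zeta^{-1}(e^{-c\mathcal I}+n^{-6})\le C\zeta^2 .$$
Markov's inequality gives (a). It also gives (b).

(c) Let $\chi_j$ be the diagonal entries of the projection onto the range of $\mathcal A^T$. They sum to $K$, and $\chi_j\le np^2/S\le1/\mathcal I$. The sum $\sum_j\chi_j\mathbf 1\{P_j>4Kd_c\}$ has mean at most $1/4$. By Chernoff's bound, it is at most $1/2$ with probability at least $1-e^{-\mathcal I/12}$. Since $b_j^2\le\chi_j\|b\|^2$, at least half of $\|b\|^2$ then lies on columns with $\omega_j\ge1/(5\kappa^2)$. ∎

## D. Proof of Theorem 1

Work on the event of Lemma C.1, with $\eta$ so small that $\zeta\le\epsilon^4$. By linearity, for $\mu\in[\mu_0,\mu_+]$,
$$\|x(\mu,g,b)-g\|_*\le2\epsilon s\quad\text{if }(g,b)\in s\mathcal K_\mu. \tag{S10}$$
Until the last paragraph of this section, constants depend on neither $c_0$ nor $\epsilon$.

If $\bar Dg$ is in the range of $\mathcal A$, then $g_i$ equals $o_i/(o_i+\tau)$ times a function of $y_i$. Every block has at least $n/(2\kappa)$ rows that are not low. Hence, for such $g$,
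$$\|g\|_\infty\asymp\|g\|_*\asymp\|g\|_{\bar D}/\sqrt{nh}. \tag{S11}$$

*The top $K$ singular values have $\mu>\mu_0$.* Take $\mu=\mu_0$ and such a $g$ with $\|g\|_\infty=1$. Put $a=\mu\bar Dg$, $x=M_\mu^{-1}a$, and $b=\mathcal A^Tx$. For all $v$, we have $|a^Tv|\le Cn\Sigma\|v\|_*$. For small $\epsilon$, Eqs. S10 and S11 therefore give $cn\Sigma\le a^Tx\le Cn\Sigma$.

The vector $a$ lies in the range of $\mathcal A$, and $\|a\|\le\Sigma\sqrt n$. So
$$\|b\|\ge\sqrt S\,a^Tx/\|a\|\ge c\sqrt{nS}.$$
Put $s=\|b\|/\sqrt{n\Sigma}\ge c/\sqrt{c_0}$. The bound $\chi_j\le np^2/S$ gives $\|b\|_\infty\le sd_c$, so $(0,b)\in s\mathcal K_\mu$. Consequently
$$x^T\big(A\Omega A^T-(1+\mu_0)O^\tau\big)x=b^T\Omega b+2a^TM_\mu^{-1}X\Omega b-a^Tx\ge n\Sigma(cs^2-Cs-C).$$
Fix $c_0$ small enough to make this positive. The multiples of these vectors $x$ form a $K$-dimensional space, so the Courant–Fischer theorem proves the claim.

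*The singular vectors are close to the population space.* Let $x_1,\dots,x_K$ be the leading left singular vectors, multiplied by $\sqrt{nh}\,(O^\tau)^{-1/2}$. They are orthonormal for $\|\cdot\|_*$, and the scaling does not affect step 3 of DI-SIM.

For one of them, $x$, with value $\mu$, put
$$a=\mathcal A\Omega A^Tx,\qquad g=\bar D^{-1}a/\mu,\qquad b=\mathcal A^Tx .$$
The singular vector equation says that $x=x(\mu,g,b)$. Let $s$ be minimal with $(g,b)\in s\mathcal K_\mu$. Eqs. S10 and S11 give $\|g\|_\infty\le C(1+\epsilon s)$. Also $\|b\|_\infty\le p\|x\|_1\le Cd_c$. Since $x^Ta=b^T\Omega b+x^TX\Omega b$,
$$c\|b\|^2\le b^T\Omega b=(a+X\Omega b)^TM_\mu^{-1}(a-X\Omega b)\le a^TM_\mu^{-1}a\le Cn\Sigma\|g\|_\infty^2 .$$
Thus $s\le C(1+\epsilon s)$, and so $s\le C$ for small $\epsilon$. Writing $g_k$ for the vector attached to $x_k$, we get
$$\psi_{C\epsilon}(x_k-g_k)^2\le C\zeta,\qquad\|x_k-g_k\|_*\le C\epsilon .$$

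*Clustering.* Let $G=[g_1,\dots,g_K]$. By orthonormality and Eq. S11, $\bar D^{1/2}G/\sqrt{nh}$ equals $\mathscr X$ times a matrix with singular values in $[c,C]$. The range of $\mathscr X$ contains $(o_i/\sqrt{o_i+\tau})_i$, so the rows of $\mathscr X$ have norm at least $c/\sqrt n$. Hence the rows of $G$ have norm at least $c$. Their directions depend only on the block and are at least $c$ apart.

All but $Cn\zeta/\epsilon^2$ rows are not low and satisfy $|x_{ki}-g_{ki}|\le C\epsilon$ for every $k$. Call these rows good. After normalization, a good row is within $C\epsilon$ of its block's direction. The $k$-means cost in step 4 is therefore at most $C\epsilon^2n$. Every block has at least $n/(2\kappa)$ good rows, so some center is within $C\epsilon$ of its direction. For small $\epsilon$, this pairs centers with blocks bijectively, and all good rows are assigned correctly.

We have shown that $\mathrm{err}\le Cne^{-c\mathcal I}+C/n$ with probability at least $1-Ce^{-c\mathcal I}-Cn^{-2}$. Because $\mathrm{err}$ is an integer and $C/n\le1/2$, this implies $\mathrm{err}\le2Cne^{-c\mathcal I}$. Taking the exponent in $C_*$ large completes the proof. ∎

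## E. Proof of Theorem 2

Here $\mathcal I\asymp S\asymp\Delta^2=o(d_r)$, $h\sim d_r$, and $\mu_0\asymp d_c$. Sections A–D eventually apply with any fixed small $\epsilon$. Define
$$\Phi_i(v)=\Delta^{-2}\sum_{l\ne i}(AA^T)_{il}|v_l|,\qquad V_i=\sum_jA_{ij}P_j'\mathbf 1\{P_j'\ge2\}.$$
We first record three estimates.

First, for fixed $s>0$, we have $\mathbb Ee^{sV_i}\le\exp\{O(d_rd_c^2)\}=e^{o(\Delta^2)}$. Suppose $v$ depends only on the rows other than $i$, with $\|v\|_\infty\le1$ and $\sum_{l\ne i}O_l|v_l|\le\alpha_0nd_r$. Treat the columns with $P_j'=1$ conditionally on those rows, bound the others by $V_i$, and apply Cauchy–Schwarz. This gives
$$\mathbb E\exp\{s\Delta^2\Phi_i(v)\}\le\exp\{(e^{2s}\alpha_0+o(1))\Delta^2\}. \tag{S12}$$

Second, for $l\ne i$, the entry $(AA^T)_{il}$ is a sum of independent Bernoulli variables with mean at most $\Delta^2/n$. So for fixed $\epsilon'>0$,
$$\mathbb P\big(\max_{l\ne i}(AA^T)_{il}\ge\epsilon'\Delta^2\big)\le n\big(e/(n\epsilon')\big)^{\epsilon'\Delta^2}. \tag{S13}$$

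Third, Harris's inequality gives $\mathbb E[\Phi_l(\mathbf 1)^2/O_l^\tau]\le\mathbb E[\Phi_l(\mathbf 1)^2]\,\mathbb E[1/O_l^\tau]\le C/h$. By Cauchy–Schwarz, simultaneously for all $v$,
$$\sum_i\Phi_i(v)=\sum_l\Phi_l(\mathbf 1)|v_l|\le O_P(n)\|v\|_*. \tag{S14}$$

**Lemma E.1.** *Fix $H,\epsilon_0>0$. With probability tending to one, all but $ne^{-H\Delta^2}$ rows satisfy $\Phi_i(x_k-g_k)\le\epsilon_0$ for every $k$.*

*Proof.* Put $q=e^{-H\Delta^2}+n^{-7}$. First fix $\mu\ge\mu_0$ and $(g,b)\in\mathcal K_\mu$. Since $|(X'\Omega'b)_l|\le Cd_cD_l$, Eq. S3 improves to $\|\tilde x^{(i)}\|_D\le C\sqrt{nh}$.

Apply Step 2 of Lemma B.1 with a large constant $\epsilon_1$ in place of $\epsilon$, so that the clipping level is $t\asymp\epsilon_1$. Eq. S4 and $\|X_j'\|_1\le Q_j$ give $\|F_j\|\le C(A_{ij}+p)(|w_j|+Q_j)$. Also $|w_j^\flat|\le Cd_c+\sum_{l\ne i}A_{lj}|x_l^\flat|$. Thus, on $\mathcal E_i$,
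$$U_i\le C\big(1+O_i/h+\Phi_i(\mathbf 1)+t\,\Phi_i(x^\flat/t)\big),$$
with $C$ free of $\epsilon_1$.

Eq. S12 applies to $\mathbf 1$ with $\alpha_0=2$ and $s=1$. It applies to $x^\flat/t$ with $\alpha_0=C/t$; there, choose $s$ large and then $\epsilon_1$ large. Integrating the tails gives $\mathbb E[(U_i-\epsilon_1)_+^2;\mathcal E_i]\le e^{-H\Delta^2}$ eventually. By Eqs. S7 and S6,
$$\frac1n\sum_i\mathbb P(R_i>2\epsilon_1,\ \mathcal E)\le Cq,\qquad\mathbb E[\delta_i^2;\mathcal E_i]\le Cq .$$

Away from coordinate $i$, write $\tilde x-g=(\tilde x-\tilde x^{(i)})+x^\sharp+(x^\flat-g)$. We bound $\Phi_i$ of each term by $\epsilon_0$, on the event where $\mathcal E$ holds, $R_i\le2\epsilon_1$, and $\|\tilde x-g\|_*\le3\epsilon$.

- The first term has Euclidean norm at most $C\epsilon_1$. Also $\sum_{l\ne i}(AA^T)_{il}^2\le\Delta^2\Phi_i(\mathbf 1)\max_{l\ne i}(AA^T)_{il}$. By Cauchy–Schwarz and Eqs. S12 and S13, the bound fails with probability $O(q)$.
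- For the second, $\mathbb E_i\Phi_i(x^\sharp)\le C\delta_i$. The bound fails with probability $O(\sqrt q)$.
- For the third, our event implies $\|\tilde x^{(i)}-g\|_*\le4\epsilon$, omitting coordinate $i$. This condition does not involve row $i$. Eq. S12 applies to $(x^\flat-g)/(2t)$ with $\alpha_0=C\epsilon$. Taking $s$ large and then $\epsilon$ small, the bound fails with probability $O(q)$.

Hence
$$\frac1n\sum_i\mathbb P\big(\Phi_i(\tilde x-g)>3\epsilon_0,\ \|\tilde x-g\|_*\le3\epsilon,\ \mathcal E\big)=O(\sqrt q). \tag{S15}$$

It remains to pass to the singular vectors, whose values we call $\mu_k$. Section D gives $\sum_iO_i^\tau|x_{ki}|\ge cnh$. Summing absolute values in Eq. 1 and using Eq. S14 then shows that $\mu_k=O_P(\mu_0)$.

Repeat the construction of Lemma C.1 on $[\mu_0,\Delta\mu_0]$ with grid ratio $1+q^{1/4}$. It uses $O(q^{-1/4}\log\Delta)$ triples $(\mu,g,b)$. By Eq. S8 and Lemma C.1, with probability tending to one, all of them satisfy $\|x-\tilde x\|_*\le q^{1/4}$ and $\|\tilde x-g\|_*\le3\epsilon$.

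By Eq. S9, $x_k-g_k$ is then a combination of $2K$ of the vectors $\tilde x-g$, with coefficients at most $C$, plus a vector of $\|\cdot\|_*$-norm $O(q^{1/4})$. Eqs. S14 and S15 show that $\Phi_i(x_k-g_k)\le C\epsilon_0$ outside a set of $O_P(nq^{1/4}\log\Delta)$ rows. With probability tending to one, this number is at most
$$nq^{1/5}\le ne^{-H\Delta^2/5}+n^{-2/5}.$$
It is an integer, so it is at most $2ne^{-H\Delta^2/5}$. As $H$ and $\epsilon_0$ were arbitrary, the lemma follows. ∎

*Proof of Theorem 2.* Fix $H>\max_uJ_u$. Define the row vector $N_i$ by $N_{iv}=\sum_{l\ne i,\,y_l=v}(AA^T)_{il}$. Call row $i$ *ordinary* if it satisfies the conclusion of Lemma E.1 and
$$V_i\le\epsilon_0\Delta^2,\qquad|O_i-o_i|\le\epsilon_0d_r,\qquad\Phi_i(\mathbf 1)\le C_H .$$
For a large $C_H$ depending only on $H$, all but $2ne^{-H\Delta^2}$ rows are ordinary with probability tending to one. The statements below hold with probability tending to one, and their implied constants do not depend on $\epsilon_0$.

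Because $\tau=o(d_r)$, we have $G_{i\cdot}=\Gamma_{y_i\cdot}+o(1)$ for a bounded $K\times K$ matrix $\Gamma$. Orthonormality gives $\Gamma^T\mathrm{diag}(\pi)\Gamma=\mathrm{Id}+O(\epsilon_0)$, and so $\Gamma\Gamma^T=\mathrm{diag}(\pi)^{-1}+O(\epsilon_0)$. By section D, the center for block $v$ is $\sqrt{\pi_v}\,\Gamma_{v\cdot}+O(\epsilon_0)$.

We have $\sum_{l\ne i}|W_{il}-(AA^T)_{il}|\le V_i+\Delta^2\Phi_i(\mathbf 1)/\tau$. For an ordinary row, Eq. 1 therefore gives
$$(x_{1i},\dots,x_{Ki})=\frac{N_i}{o_id_c}\,\Gamma\Lambda+O(\epsilon_0),\qquad\Lambda=\mathrm{diag}(d_c/\mu_k)=O(1).$$
By Chebyshev's inequality and section D, each block $u$ contains an ordinary row for which the left side is $\Gamma_{u\cdot}+O(\epsilon_0)$ and $N_i/(o_id_c)=T_{u\cdot}+O(\epsilon_0)$. Hence $\Gamma\Lambda=T^{-1}\Gamma+O(\epsilon_0)$.

Suppose an ordinary row of block $u$ is assigned to block $v$. Comparing its inner products with the two centers now gives
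$$N_i\cdot\gamma^{uv}\le C\epsilon_0\Delta^2 .$$
For fixed $s$, independence of the columns and $d_c\to0$ give
$$\begin{aligned}\mathbb Ee^{-sN_i\cdot\gamma^{uv}}&=\prod_j\Big(1-p_{ij}+p_{ij}\prod_{l\ne i}\big(1+p_{lj}(e^{-s\gamma^{uv}_{y_l}}-1)\big)\Big)\\&\le\exp\Big\{-o_id_c\sum_wT_{uw}(1-e^{-s\gamma_w^{uv}})+o(\Delta^2)\Big\}.\end{aligned}$$
The sum over $w$ has derivative $1/\sqrt{\pi_u}$ at $s=0$, so $J_u>0$. For each pair $u,v$, choose $s$ making this sum at least $(1-\delta/4)J_u$. Then take $\epsilon_0$ small. Since $o_id_c\asymp\Delta^2$, the expected number of rows satisfying one of the displayed margin inequalities is at most $\sum_ie^{-(1-\delta/2)o_id_cJ_{y_i}}$. Markov's inequality and the choice of $H$ finish the proof. ∎

## F. Proof of Theorem 3

Let $e_i$ be the Bayes error for $y_i$, given $A$ and all other row labels. For any estimator $\hat y$, at most $2n\cdot\mathrm{err}$ ordered pairs have $\hat y_i\hat y_l\ne y_iy_l$. For $l\ne i$, this event has probability at least $e_i$. Hence $\mathbb E\,\mathrm{err}\ge\frac14\sum_ie_i$.

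Condition on the other row labels. The columns are independent under each value of $y_i$. Let $\xi_j$ be the posterior mean of $z_j$ given column $j$ without row $i$. Given those entries, $A_{ij}$ is Bernoulli with mean $f_j(1+\alpha y_i\xi_j)$, where $f_j=\rho\theta_i\phi_j$. The Hellinger affinity between the two laws of column $j$ is at least $1/2$ and equals
$$\mathsf a_j=1-f_j\,\mathbb E\Big[1-\sqrt{1-\alpha^2\xi_j^2}\Big]-O\big(f_j^2\alpha^2\,\mathbb E\xi_j^2\big).$$

(i) Let $Q_\pm$ be the laws of the other entries of the column given $z_j=\pm1$. Then
$$\mathbb E\xi_j^2=\frac12\sum\frac{(Q_+-Q_-)^2}{Q_++Q_-}\le\sum\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2\le C\alpha^2n\rho .$$
Also $\xi_j^2\le1$. By Le Cam's inequality, the conditional Bayes error is at least $\frac14\prod_j\mathsf a_j^2$. This proves (i).

(ii) There are three cases for column $j$.

- If it has no other edge, then $\xi_j=O(n\rho)$.
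- Its only other edge comes from row $l$ with probability $\rho\theta_l\phi_j(1+O(n\rho))$, and then $\xi_j=\alpha y_l+O(n\rho)$.
- It has two or more other edges with probability $O(n^2\rho^2)$.

It follows that $\prod_j\mathsf a_j=e^{-(1+o(1))E_i}$.

Let $\mathcal L=\sum_j\mathcal L_j$ be the log-likelihood ratio. Let $\mathbb E_{1/2}$ refer to the product law proportional to the geometric mean of the two likelihoods. The conditional Bayes error equals $\frac12(\prod_j\mathsf a_j)\,\mathbb E_{1/2}e^{-|\mathcal L|/2}$. We have $\mathbb E_{1/2}\mathcal L_j^2\le C\rho\,\mathbb E\xi_j^2$ and $\mathbb E_{1/2}\mathcal L_j=\mathbb E\,\Psi_j(\alpha\xi_j)/\mathsf a_j$, where
$$\Psi_j(u)=f_j\sqrt{1-u^2}\,\log\frac{1+u}{1-u}+\sqrt{(1-f_j)^2-f_j^2u^2}\,\log\frac{1-f_j-f_ju}{1-f_j+f_ju}.$$
On $[-\alpha,\alpha]$, this function is odd, is $C\rho$-Lipschitz, and satisfies $|\Psi_j(u)|\le C\rho u^2$.

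With probability tending to one, $|\sum_{l\ne i}\theta_ly_l|\le n^{2/3}$. The three cases above then show that $\mathcal L$ has mean $o(nm\rho^2)$ and variance $O(nm\rho^2)$ under $\mathbb E_{1/2}$. Since $E_i\asymp nm\rho^2\to\infty$, Jensen's inequality gives $e_i\ge e^{-(1+o(1))E_i}$, uniformly in $i$. This proves (ii). ∎
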